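# On the Approximability of Distributionally Robust k-Sum Optimization with General Marginals and Partial Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Dhara and Natarajan showed that the worst-case expected sum of the $k$ largest costs of a solution can be minimized in polynomial time whenever the deterministic minimum sum problem can. Their theorem requires marginals with finite support and no information on dependence. In this paper, we remove both requirements at the price of a factor $1+\varepsilon$. Any subset of the $n$ nonnegative costs may be declared mutually independent with known marginals. The other costs have arbitrary dependence and marginals in given convex sets. We assume that the worst-case expected excess of each cost over a threshold is efficiently computable.

Our main result is that, for every $k$, an $\alpha$-approximation algorithm for the minimum sum problem yields an $\alpha(1+\varepsilon)$-approximation with $(n/\varepsilon)^{O(1/\varepsilon^2)}$ calls. The order of this exponent is optimal for algorithms that use the minimum sum solver as a black box. Even for fully independent costs, the best such reduction known to us loses a constant factor. Without independence information the reduction is fully polynomial, and we show that exact solution is NP-hard given ranges, means and variances, on a family whose minimum sum problem is easy. This answers a question of Dhara and Natarajan.

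## 1 Introduction

Let $\mathcal N=\{1,\dots,n\}$ be a ground set, $\mathcal F$ a nonempty family of feasible subsets, and $k\in\mathcal N$. For a real vector $\mathbf z$ of any length, define

$$T_k(\mathbf z)=\max\Big\{\sum_i z_iy_i \;\Big|\; \sum_i y_i\le k,\ y_i\in\{0,1\}\ \forall i\Big\}. \tag{1.1}$$

For $\mathbf z\ge 0$, this is the sum of up to $k$ largest entries, and

$$T_k(\mathbf z)=\int_0^\infty \min\big(k,\,|\{i: z_i>t\}|\big)\,dt. \tag{1.2}$$

Given costs $\mathbf c\ge0$, the *$k$-sum problem* is to minimize $T_k(\mathbf c_S)$ over $S\in\mathcal F$, where $\mathbf c_S=(c_i)_{i\in S}$. The case $k=1$ is the bottleneck problem. The case $k=n$ is the *minimum sum problem*, with objective $c(S)=\sum_{i\in S}c_i$.

Punnen and Aneja [17] reduced the $k$-sum problem to $O(n)$ minimum sum problems. Puerto, Rodríguez-Chía and Tamir [16] and Chen, Li, Rabani and Zhang [4] treated more general ordered objectives with deterministic costs. Dhara and Natarajan [5] considered random costs with given finitely supported marginals, and minimized the largest expected $k$-sum over all joint distributions with these marginals. Their main theorem reduces this problem to polynomially many minimum sum problems, and the reduction preserves approximation guarantees. They asked which other sets of distributions are tractable, and what happens with continuous marginals or with variances and higher moments.

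We address these questions as follows. Section 2 reviews related work. Section 3 introduces a model with general marginal information and an arbitrary set of mutually independent costs. Under a computability assumption on the marginals, we reduce it to $(n/\varepsilon)^{O(1/\varepsilon^2)}$ minimum sum problems with a loss of $1+\varepsilon$ (Theorem 1). Unless P = NP, this loss cannot be avoided, even for the bottleneck objective with mean and variance information (Theorem 2). Section 4 shows that black-box algorithms need $n^{\Omega(1/\varepsilon^2)}$ calls (Theorem 3), and exponentially many calls if there are two independent blocks with unknown dependence between them (Theorem 4). Section 5 concludes.

## 2 Literature Review

Tight bounds on an expected optimal value given the marginals go back to Meilijson and Nadas [14]. Bertsimas, Natarajan and Teo [3] treated marginal moments, and Doan and Natarajan [6] treated nonoverlapping multivariate marginals. Our Proposition 1 is a formula of this type. Agrawal, Ding, Saberi and Ye [1] compared the worst-case distribution with the independent one. For the $k$-sum, Yan [21] showed that the two values agree up to a factor $1+O(1/\sqrt k)$. For small $k$, this comparison loses a constant factor.

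For independent costs, Ibrahimpur and Swamy [10] gave constant-factor algorithms for expected $k$-sums in load balancing and spanning trees. The work closest to ours is that of Liu [12], who studied independent discrete costs. For minimization, Liu obtained a constant factor from a minimum sum solver. Approximation schemes are obtained there under either of two stronger hypotheses:

- The family is defined by a fixed number of covering inequalities.
- The family has a pseudopolynomial algorithm for finding a solution of exactly prescribed weight. The exponent of $n$ is then $O(1/\varepsilon^6)$.

Each hypothesis implies an approximation scheme for the minimum sum problem. Theorem 1 shows that this consequence alone suffices, with exponent $O(1/\varepsilon^2)$, and that some of the costs may be arbitrarily dependent.

Several of our tools are known. Poisson approximation was used in stochastic combinatorial optimization by Li and Yuan [11]. Gravin, Chen and Zhou [9] used the concavity of a Poisson relaxation in bidder selection. Liu [12] also separates large from small probabilities and treats $k\ge1/\varepsilon^2$ by concentration. Enumerating linear objectives to minimize a concave function is standard; see Goyal and Ravi [8]. We combine these ideas with a relative error estimate (Lemma 2) to obtain linear upper bounds that hold for *all* solutions and are nearly tight at an optimal one (Proposition 3).

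## 3 Distributionally Robust k-Sum Optimization with Partial Independence

For each $i\in\mathcal N$, let $\mathbb P_i$ be a nonempty convex set of distributions on $[0,\infty)$. Define

$$h_i(\lambda)=\sup_{P_i\in\mathbb P_i}\mathbb E_{P_i}[\tilde c_i-\lambda]^+,$$

where $[z]^+=\max(z,0)$, and suppose that $h_i(0)<\infty$. We are given a set $\mathcal I\subseteq\mathcal N$ such that $\mathbb P_i$ is a singleton for each $i\in\mathcal I$. Put $\mathcal D=\mathcal N\setminus\mathcal I$.

Let $\mathbb P$ be the set of joint distributions whose $i$th marginal lies in $\mathbb P_i$ for every $i$, and under which the costs in $\mathcal I$ are mutually independent. The costs in $\mathcal D$ may depend in any way on each other and on those in $\mathcal I$. The problem is

$$Z^*=\min_{S\in\mathcal F}Z(S),\qquad Z(S)=\sup_{P\in\mathbb P}\mathbb E_P\,T_k(\tilde{\mathbf c}_S). \tag{3.1}$$

The main theorem of [5] concerns $\mathcal I=\emptyset$ with fixed, finitely supported marginals. The independent model is $\mathcal I=\mathcal N$.

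**Assumption 1.** *Rational numbers $u_i\in[h_i(0),2h_i(0)]$ are given. For rational $\lambda\ge0$, the value $h_i(\lambda)$ can be computed to additive error $\eta$ in time polynomial in the input size, the size of $\lambda$ and $\log(1/\eta)$.*

This holds, for example, for finitely supported, uniform and exponential marginals with rational data. Moment sets are treated in Section 3.3.

### 3.1 Construction of Worst-Case Distribution

**Proposition 1.** *For every $S\subseteq\mathcal N$,*

$$Z(S)=\min_{\boldsymbol\lambda\in\mathbb R_+^{S\cap\mathcal D}}\Big(\mathbb E\,T_k(\tilde{\mathbf c}_{S\cap\mathcal I},\boldsymbol\lambda)+\sum_{i\in S\cap\mathcal D}h_i(\lambda_i)\Big). \tag{3.2}$$

*Proof.* The inequality "$\le$" follows from

$$T_k(\mathbf c_S)\le T_k(\mathbf c_{S\cap\mathcal I},\boldsymbol\lambda)+\sum_{i\in S\cap\mathcal D}[c_i-\lambda_i]^+. \tag{3.3}$$

For the converse, first fix marginals $P_i\in\mathbb P_i$. Let $F(\boldsymbol\lambda)$ be the expectation of the right side of (3.3). Replacing a negative $\lambda_i$ by zero does not increase $F$. Moreover, $F(\boldsymbol\lambda)\ge\lambda_i$ for each $i$, and $F(\mathbf 0)\le C:=\sum_{i\in S}h_i(0)$. Hence the convex function $F$ has an unconstrained minimizer $\boldsymbol\lambda$ in $[0,C]^{S\cap\mathcal D}$.

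For integrable convex functions, the subgradients of the expectation are the expectations of measurable selections of subgradients [2]. The subdifferential of $T_k$ is the convex hull of the maximizers in (1.1). Thus $\mathbf 0\in\partial F(\boldsymbol\lambda)$ gives, after additional randomization, a random binary maximizer $\tilde{\mathbf y}$ for $T_k(\tilde{\mathbf c}_{S\cap\mathcal I},\boldsymbol\lambda)$ with

$$P_i(\tilde c_i>\lambda_i)\le\pi_i:=\Pr(\tilde y_i=1)\le P_i(\tilde c_i\ge\lambda_i),\qquad i\in S\cap\mathcal D.$$

Generate the costs in two steps:

(a) Draw the costs in $\mathcal I$ and those outside $S$ independently, and then draw $\tilde{\mathbf y}$.

(b) For $i\in S\cap\mathcal D$, draw $\tilde c_i$ from the upper $\pi_i$-fraction of $P_i$ if $\tilde y_i=1$, and from the remaining fraction otherwise.

This distribution belongs to $\mathbb P$, and $(\tilde c_i-\lambda_i)\tilde y_i=[\tilde c_i-\lambda_i]^+$ almost surely. Using $\tilde{\mathbf y}$ in (1.1) therefore gives equality in (3.3). Consequently $Z(S)\ge\sup_{(P_i)}\min_{\boldsymbol\lambda}F$, with the minimum taken over the box.

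Finally, $F$ is continuous and convex in $\boldsymbol\lambda$ on a compact convex set, and affine in $(P_i)$ on a convex set. Under these conditions, Fan's minimax theorem [7] allows us to exchange the supremum and the minimum. □

For $\mathcal I=\emptyset$, we recover the formula of [5]:

$$Z_0(S):=\min_{\lambda\ge0}\Big(k\lambda+\sum_{i\in S}h_i(\lambda)\Big)=Z(S). \tag{3.4}$$

Indeed, equal thresholds in (3.2) give $Z\le Z_0$. Conversely, let $\lambda$ be the $k$th largest $\lambda_i$, or zero if $|S|<k$. Then $T_k(\boldsymbol\lambda)=k\lambda+\sum_i[\lambda_i-\lambda]^+$ and $h_i(\lambda)\le h_i(\lambda_i)+[\lambda_i-\lambda]^+$.

**Example 1.** Let $k=1$ and let $S$ consist of three Bernoulli costs of mean $1/3$. The value is $19/27$ if all three are independent, and $1$ if nothing is known. If only two are known to be independent, (3.2) gives $5/9+1/3=8/9$.

### 3.2 ε-Approximation Guarantees

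We start with two estimates. The first is a weak form of the bound in [21].

**Lemma 1.** *If $W$ is a finite sum of independent Bernoulli and Poisson variables and has mean $m$, then*

$$\mathbb E\min(k,W)\ge\Big(1-\frac1{2\sqrt k}\Big)\min(k,m).$$

*Proof.* Scaling down the parameters if necessary, assume $u=k-m\ge0$. Since $\operatorname{Var}W\le m$,

$$\mathbb E[W-k]^+=\frac{\mathbb E|W-k|-u}{2}\le\frac{\sqrt{m+u^2}-u}{2}=\frac m{2v},\qquad v=\sqrt{m+u^2}+u.$$

As $m+u\ge1$, we have $2v\ge1$. Hence $v^2=m+2uv\ge k$, and the claim follows. □

**Lemma 2.** *Let $X$ be a finite sum of independent Bernoulli variables with parameters $p_i\le\delta\le1/2$. Let $\Pi$ be Poisson with mean $\mu=\sum_ip_i$, and let $Y$ be a nonnegative integer random variable independent of both. Then*

$$\mathbb E\min(k,Y+\Pi)\le\mathbb E\min(k,Y+X)\le\Big(1+\frac{12\delta}{\sqrt k}\Big)\mathbb E\min(k,Y+\Pi).$$

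*Proof.* Assume $\mu>0$, condition on $Y=y$, and put $m=y+\mu$. Replace the Bernoulli variables one at a time by Poisson variables $\Pi_i$ with the same means. At step $i$, let $W$ be the sum of all other terms, including $y$. The expectation decreases by exactly

$$\Delta_i=\sum_{l\ge1}\Pr(W=k-l)\,\mathbb E[\Pi_i-l]^+\ge0.$$

This proves the first inequality.

Since $(l+r)!\ge(l-1)!\,(r+1)!$ and $\sum_{r\ge1}r/(r+1)!=1$, we have

$$\mathbb E[\Pi_i-l]^+=\sum_{r\ge1}\frac{r\,e^{-p_i}p_i^{\,l+r}}{(l+r)!}\le p_i^2\Pr(\Pi_i=l-1).$$

Thus $\Delta_i\le p_i^2\rho_i$, where $\rho_i=\Pr(W+\Pi_i=k-1)$. The variable $W+\Pi_i$ has mean $m$ and variance $\sigma^2\in[\mu/2,\mu]$. We claim that

$$\mu\rho_i\le 6\min(k,m)/\sqrt k. \tag{3.5}$$

There are three cases.

(a) If $\mu\ge2k$, Chebyshev's inequality gives $\mu\rho_i\le4$, and $\min(k,m)=k$.

(b) If $m\le k/4$, then $\rho_i\le4/k$. This is trivial for $k=1$. For $k\ge2$ it follows from Chebyshev's inequality and $k-1-m\ge k/4$. Hence $\mu\rho_i\le4m/k$.

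(c) Otherwise $\mu<2k$ and $m>k/4$. On $[-\pi,\pi]$, the characteristic function of $W+\Pi_i$ has modulus at most $e^{-\sigma^2(1-\cos\theta)}\le e^{-2\sigma^2\theta^2/\pi^2}$. Fourier inversion gives $\rho_i\le\sqrt{\pi/8}/\sigma\le1/\sqrt\mu$. Hence $\mu\rho_i\le\sqrt{2k}\le4\sqrt2\min(k,m)/\sqrt k$.

This proves (3.5). As $\sum_ip_i^2\le\delta\mu$, we obtain $\sum_i\Delta_i\le6\delta\min(k,m)/\sqrt k$. By Lemma 1, $\min(k,m)\le2\,\mathbb E\min(k,y+\Pi)$, which completes the proof. □

Fix an integer $q\ge2$, to be chosen of order $1/\varepsilon$, and an optimal solution $S^*$. Suppose for now that the unit of cost is chosen so that

$$qk\le Z^*\le2qk. \tag{3.6}$$

Put $R=3q^2k$. For $i\in\mathcal I$, let $\hat c_i=\lfloor\tilde c_i+\omega_i\rfloor$, where the $\omega_i$ are uniform on $[0,1)$ and independent of each other and of the costs. For integers $t\ge0$,

$$p_{it}:=\Pr(\hat c_i>t)=h_i(t)-h_i(t+1),\qquad \sum_{t'\ge t}p_{it'}=h_i(t).$$

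A *pattern* $\Lambda$ consists of an integer $\lambda_0\in[0,R]$, a set $A\subseteq\mathcal D$ with $|A|<k$, and integers $\lambda_i\in[\lambda_0,R]$ for $i\in A$. Given a pattern, define

$$W_t(S)=|\{i\in A:\lambda_i>t\}|+|\{i\in S\cap\mathcal I:\hat c_i>t\}|,\qquad G_t(S)=\mathbb E\min(k,W_t(S)),$$

and

$$U_\Lambda(S)=k\lambda_0+\sum_{i\in A}h_i(\lambda_i)+\sum_{i\in(S\cap\mathcal D)\setminus A}h_i(\lambda_0)+\sum_{t=\lambda_0}^{R-1}G_t(S)+\sum_{i\in S\cap\mathcal I}h_i(R). \tag{3.7}$$

**Proposition 2.** *For all $\Lambda$ and $S$, in any unit of cost, $Z(S)\le U_\Lambda(S)+k$. Under (3.6), some pattern satisfies*

$$U_\Lambda(S^*)\le\frac{q+1}{q-1}Z^*\qquad\text{and}\qquad\mathbb E\,W_R(S^*)\le1. \tag{3.8}$$

*Proof.* For the first claim, use in (3.2) the threshold $\lambda_i$ on $S\cap A$ and $\lambda_0$ on the rest of $S\cap\mathcal D$. Replacing $\tilde{\mathbf c}$ by $\hat{\mathbf c}$ changes $T_k$ by at most $k$. In (1.2), an integer level $t$ then contributes in expectation at most $k$ if $t<\lambda_0$, at most $G_t(S)$ if $\lambda_0\le t<R$, and at most $\sum_{i\in S\cap\mathcal I}p_{it}$ if $t\ge R$.

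For the second claim, take a minimizer in (3.2) for $S^*$, round it up, and replace $\tilde{\mathbf c}$ by $\hat{\mathbf c}$. Each argument of $T_k$ rises by at most one, so the objective is at most $Z^*+k\le3qk$. In particular, every threshold is at most $R$.

Let $\lambda_0$ be the $k$th largest threshold, or zero if there are fewer than $k$. Raise all smaller thresholds to $\lambda_0$. This leaves $T_k$ unchanged and does not increase any $h_i$. With $A=\{i:\lambda_i>\lambda_0\}$, the objective now equals (3.7) with its last sum replaced by $\sum_{t\ge R}G_t(S^*)$.

For $t\ge R$, Markov's inequality applied to the largest rounded cost gives $\pi_t:=\Pr(W_t(S^*)\ge1)\le3qk/R=1/q$. By independence,

$$\sum_{i\in S^*\cap\mathcal I}p_{it}\le-\ln(1-\pi_t)\le\frac{\pi_t}{1-\pi_t}\le\min\Big(1,\frac q{q-1}G_t(S^*)\Big).$$

Summing over $t\ge R$ gives $U_\Lambda(S^*)\le\frac q{q-1}(Z^*+k)$, and $k\le Z^*/q$. □

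We next bound $U_\Lambda$ by linear functions. Assume $k\le q^2$ and put $\delta=\sqrt k/(2q)\le1/2$. For each integer $\tau\in[0,R]$, fix a set $L_\tau$ with

$$\{i\in\mathcal I:p_{i\tau}\le\delta/2\}\subseteq L_\tau\subseteq\{i\in\mathcal I:p_{i\tau}\le\delta\}.$$

The slack allows $L_\tau$ to be computed from approximate values. A *guess* for $\Lambda$ consists of an integer $\tau\in[\lambda_0,R]$, integers $\tau_1,\dots,\tau_{q^2}\in[\tau,R]$, and a set $B\subseteq\mathcal I\setminus L_\tau$ with $|B|\le16q^2$. It defines the costs

$$d_i=\begin{cases}0,&i\in A\cup B,\\[2pt] q^{-2}\sum_{r=1}^{q^2}h_i(\tau_r),&i\in L_\tau,\\[2pt] h_i(\lambda_0),&\text{otherwise.}\end{cases} \tag{3.9}$$

**Proposition 3.** *Let $k\le q^2$ and let $\Lambda$ satisfy (3.8). There are a guess and a constant $b\ge0$ such that*

$$U_\Lambda(S)\le(1+6/q)\big(b+d(S)\big)\quad\text{for all }S\subseteq\mathcal N, \tag{3.10}$$

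$$b+d(S^*)\le(1+8/q)\,U_\Lambda(S^*). \tag{3.11}$$

*Proof.* Put $m_t=\mathbb E\,W_t(S^*)$, which is nonincreasing in $t$, and $K=4\max(k,q)$. Let $\tau$ be the least integer in $[\lambda_0,R]$ with $m_\tau\le K$. It exists by (3.8). Set $L=L_\tau$ and $B=(S^*\cap\mathcal I)\setminus L$. Then

$$|B|\le2K/\delta=16q\max(\sqrt k,\,q/\sqrt k)\le16q^2.$$

*(a) Levels $\lambda_0\le t<\tau$.* Here $m_t>K$, so Chebyshev's inequality gives $\Pr(W_t(S^*)<k)\le m_t/(m_t-k)^2\le1/q$. Hence, for every $S$,

$$G_t(S)\le k\le(1+8/q)\,G_t(S^*). \tag{3.12}$$

*(b) Levels $\tau\le t<R$.* Let $\Pi(\mu)$ be an independent Poisson variable with mean $\mu$, and put

$$\Gamma_t(\mu)=\mathbb E\min\big(k,W_t(B)+\Pi(\mu)\big),\qquad\mu_t(S)=\sum_{i\in S\cap L}p_{it},\qquad\mu_t^*=\mu_t(S^*).$$

The derivative $\Gamma_t'(\mu)=\Pr(W_t(B)+\Pi(\mu)<k)$ is nonincreasing, so $\Gamma_t$ is concave. Let $b_t+s_t\mu$ be its tangent at $\mu_t^*$. Then $b_t\ge\Gamma_t(0)\ge0$ and $s_t\in[0,1]$. Moreover, $s_t$ is nondecreasing in $t$, because $W_t(B)$ and $\mu_t^*$ are nonincreasing. Put $\bar s_t=\lceil q^2s_t\rceil/q^2$.

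Adding $B$ to $S$ cannot decrease $G_t(S)$, and removing an element $i$ decreases it by at most $p_{it}$. Since $p_{it}\le\delta$ on $L$, Lemma 2 and concavity give

$$G_t(S)\le(1+6/q)\big(b_t+\bar s_t\mu_t(S)\big)+\sum_{i\in(S\cap\mathcal I)\setminus(B\cup L)}p_{it}. \tag{3.13}$$

For $S^*$, we have $m_t\le K\le4qk$. Lemma 1 therefore gives $\mu_t^*\le m_t\le4q\min(k,m_t)\le8q\,G_t(S^*)$. By the first inequality of Lemma 2,

$$b_t+\bar s_t\mu_t^*\le\Gamma_t(\mu_t^*)+\mu_t^*/q^2\le(1+8/q)\,G_t(S^*). \tag{3.14}$$

*(c) Summation.* Let $\tau_r$ be the least integer $t\in[\tau,R)$ with $\bar s_t\ge r/q^2$, or $R$ if there is none. Monotonicity of $\bar s_t$ gives

$$d_i=\sum_{t=\tau}^{R-1}\bar s_tp_{it}+h_i(R),\qquad i\in L.$$

For $i\in\mathcal I\setminus(B\cup L)$, we have $\sum_{t=\tau}^{R-1}p_{it}+h_i(R)=h_i(\tau)\le d_i$, and $S^*$ contains no such element. Define

$$b=k\tau+\sum_{i\in A}h_i(\lambda_i)+\sum_{i\in B}h_i(R)+\sum_{t=\tau}^{R-1}b_t.$$

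Substituting (3.13) and the first inequality of (3.12) into (3.7) gives (3.10). Summing (3.14) and the second inequality of (3.12) gives (3.11). □

We can now prove the main result.

**Theorem 1.** *Suppose that Assumption 1 holds and that the minimum sum problem with nonnegative costs has an $\alpha$-approximation algorithm, where $1\le\alpha\le2^n$. For every $k$, every $\mathcal I$ and every $\varepsilon\in(0,1/2]$, a set $S\in\mathcal F$ with $Z(S)\le\alpha(1+\varepsilon)Z^*$ can be found deterministically using*

*(a) $O(\varepsilon^{-1}\log(2\alpha n))$ calls to that algorithm if $\mathcal I=\emptyset$;*

*(b) $(n/\varepsilon)^{O(1/\varepsilon^2)}$ calls in general.*

*The additional work per call is polynomial in the input size and $1/\varepsilon$.*

*Proof.* One call with costs $u_i$ returns a solution of some cost $M$. Since

$$\max_{i\in S}h_i(0)\le Z(S)\le\sum_{i\in S}h_i(0),$$

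we have $Z^*\le M\le2\alpha nZ^*$. If $M=0$, we are done. Otherwise, (3.6) holds in one of the units $2^{-r}M/(2qk)$, for $r=0,\dots,\lceil\log_2(2\alpha n)\rceil$.

We try all these units. With each candidate solution we record a valid upper bound on its value. We output the candidate whose bound is smallest in the original unit. It thus suffices to find one good recorded bound under (3.6).

(a) For $\lambda=0,1,\dots,2q$, call the algorithm with costs $h_i(\lambda)$ and record $k\lambda+\sum_{i\in S}h_i(\lambda)$. The minimizer in (3.4) for $S^*$ is at most $Z^*/k\le2q$. Rounding it up shows that some recorded bound is at most $\alpha(Z^*+k)\le\alpha(1+1/q)Z^*$.

(b) Suppose first that $k>q^2$. For any fixed marginals, (1.2) and Jensen's inequality bound the expected $k$-sum under every joint distribution by

$$\int_0^\infty\min\Big(k,\sum_{i\in S}P_i(\tilde c_i>t)\Big)dt.$$

By Lemma 1, the product distribution, which lies in $\mathbb P$, attains at least $1-1/(2q)$ times this bound. Hence $(1-1/(2q))Z_0\le Z\le Z_0$, and we apply (a) to $Z_0$.

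Now suppose that $k\le q^2$. For every pattern and guess, call the algorithm with costs (3.9) and record $U_\Lambda(S)+k$. Since $R\le3q^4$, $|A|<q^2$ and $|B|\le16q^2$, there are $(nq)^{O(q^2)}$ calls. For the choices in Propositions 2 and 3, the returned set satisfies $b+d(S)\le\alpha(b+d(S^*))$, because $b\ge0$. Therefore

$$U_\Lambda(S)+k\le\alpha\Big(1+\frac6q\Big)\Big(1+\frac8q\Big)\frac{q+1}{q-1}Z^*+\frac{Z^*}q=\alpha\big(1+O(1/q)\big)Z^*.$$

It remains to account for finite precision. Each $G_t(S)$ is computed by convolving Bernoulli distributions and is 1-Lipschitz in each $p_{it}$. By Assumption 1, we can therefore compute each cost from above within $1/n$, and each recorded bound from above within $1$, in polynomial time. In both parts this adds $O(\alpha)=O(\alpha Z^*/q)$. Taking $q=\lceil C/\varepsilon\rceil$ for a large absolute constant $C$ finishes the proof. □

**Remark 1.** Under Assumption 1, problem (3.1) has a polynomial time approximation scheme whenever the minimum sum problem has one. This covers shortest paths, perfect matchings, common bases of two matroids and $s$–$t$ cuts. Cuts of exactly prescribed weight are NP-hard to find, so the exact-weight scheme of [12] does not apply to them even when $\mathcal I=\mathcal N$. For vertex cover, Theorem 1 gives the ratio $2+\varepsilon$.

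### 3.3 Moment Sets and Continuous Marginals

Let $\mathbb P_i$ be specified by a bounded range and the first $r\ge1$ moments, with $r$ fixed and rational data. By Richter's theorem [19], the expectations of any $r+1$ integrable functions can be matched by a distribution with at most $r+2$ atoms. Thus $h_i(\lambda)$ is the value of a semialgebraic problem with a fixed number of variables and fixed degree. Feasibility of such problems is decidable in polynomial time [18], so bisection verifies Assumption 1.

With $\mathcal I=\emptyset$ and an easy minimum sum problem, Theorem 1(a) therefore gives a fully polynomial scheme. The next theorem shows that exact solvability does not carry over, which settles the question left open in [5, Section 3.3].

**Theorem 2.** *There is a class of families with a polynomial time solvable minimum sum problem on which (3.1) is NP-hard for $k=1$ and $\mathcal I=\emptyset$, in each of the following cases:*

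*(a) every $\mathbb P_i$ is specified by a range, a mean and a variance;*

*(b) one marginal is uniform on $[0,1]$ and all others are given two-point distributions.*

*Proof.* We first construct a hard quadratic problem with one concave direction. For continuous problems, hardness of this kind is due to Pardalos and Vavasis [15] and Matsui [13], whose use of geometric weights we follow.

Take a graph with vertices $1,\dots,m$, edge set $E$ and independence number $\iota$. Let $\Xi$ consist of the binary vectors $\boldsymbol\xi=(\mathbf y,\mathbf z,\mathbf v)$ with $v_{ij}\ge y_i+z_j-1$ for all $i\ne j$. The constraint matrix is a bipartite incidence matrix with a negative identity appended. It is totally unimodular, so linear optimization over $\Xi$ takes polynomial time. Define nonnegative vectors $\mathbf a,\mathbf b$ by

$$\mathbf b^T\boldsymbol\xi=\sum_i4^i(y_i+z_i),$$

$$\mathbf a^T\boldsymbol\xi=2\sum_i16^i(y_i+z_i)+4\sum_{i\ne j}4^{i+j}v_{ij}+\frac1m\Big(\sum_{ij\in E,\,i<j}v_{ij}-\sum_iy_i\Big).$$

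Let $Q(\boldsymbol\xi)=\mathbf a^T\boldsymbol\xi-(\mathbf b^T\boldsymbol\xi)^2$. At a minimizer, $v_{ij}=y_iz_j$. With $e_i=y_i-z_i$, expansion then gives

$$Q=2\sum_i16^ie_i^2-\Big(\sum_i4^ie_i\Big)^2+\frac1m\Big(\sum_{ij\in E,\,i<j}y_iz_j-\sum_iy_i\Big).$$

If $\mathbf e\ne\mathbf 0$ and $l$ is its largest nonzero index, then $Q\ge(2-16/9)16^l-1>0$. If $\mathbf e=\mathbf 0$, the last bracket has minimum $-\iota$. Hence $\min_\Xi Q=-\iota/m$. All values of $Q$ are multiples of $1/m$.

We now embed $Q$ in (3.1). Let $p$ be the dimension of $\boldsymbol\xi$ and $\theta=1/(4m\|\mathbf b\|_1^2)$. Put $\kappa=1/4$ in case (a) and $\kappa=1/2$ in case (b). The ground set consists of an element $0$ and elements $(l,s)$ for $1\le l\le p$ and $s\in\{0,1\}$. The feasible sets are

$$S_{\boldsymbol\xi}=\{0\}\cup\{(l,\xi_l):1\le l\le p\},\qquad\boldsymbol\xi\in\Xi.$$

Their minimum sum problem is linear optimization over $\Xi$. Define

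$$\pi_{ls}=\frac1{2p}+s\theta b_l,\qquad\gamma_{ls}=1+s\Big(\frac{\theta b_l}2+\kappa\theta^2a_l\Big).$$

The cost of $(l,s)$ is $\gamma_{ls}/\pi_{ls}\ge1$ with probability $\pi_{ls}$, and zero otherwise. A distribution on the two endpoints of a range is the only one with that range, mean and variance, so this is allowed in both cases. The cost $\tilde c_0$ has range $[0,1]$, mean $1/2$ and variance $1/16$ in case (a), and is uniform in case (b).

Put $\zeta=\theta\,\mathbf b^T\boldsymbol\xi\in[0,1/4]$, so that $\sum_l\pi_{l\xi_l}=1/2+\zeta$. For a fixed distribution of $\tilde c_0$, formula (3.4) equals $\int_0^\infty\min(1,\sum_{i\in S}\Pr(\tilde c_i>t))\,dt$. At $S_{\boldsymbol\xi}$ this is

$$\sum_l\gamma_{l\xi_l}+\int_0^1\min\big(\tfrac12-\zeta,\ \Pr(\tilde c_0>t)\big)\,dt.$$

In case (b), the last integral is $3/8-\zeta/2-\zeta^2/2$.

In case (a), it is the integral of $\tilde c_0$ over an upper tail of probability $1/2-\zeta$. By the Cauchy–Schwarz inequality, it is at most

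$$\tfrac12\big(\tfrac12-\zeta\big)+\tfrac14\sqrt{\tfrac14-\zeta^2}=\tfrac38-\tfrac\zeta2-\tfrac{\zeta^2}4-\eta,\qquad0\le\eta\le\zeta^4.$$

This bound is attained by the distribution with mean $1/2$ on the points $1/2+g/4$ and $1/2-1/(4g)$, where $g=\sqrt{(1+2\zeta)/(1-2\zeta)}\in[1,\sqrt3]$. Both points lie in $[0,1]$, and the variance is $1/16$.

Setting $\eta=0$ in case (b), we obtain in both cases

$$Z(S_{\boldsymbol\xi})=2p+\tfrac38+\kappa\theta^2Q(\boldsymbol\xi)-\eta,\qquad0\le\frac{\eta}{\kappa\theta^2}\le\frac1{4m^2}<\frac1m.$$

Every minimizer of $Z$ therefore minimizes $Q$ and reveals $\iota$. All the data have polynomial size. □

## 4 Lower Bounds on the Number of Minimum Sum Problems

A *black-box algorithm* knows $k$ and $\mathbb P$, but learns about $\mathcal F$ only by submitting cost vectors to an exact minimum sum solver. It may be adaptive and randomized, and may use unlimited computation. It must succeed with probability at least $1/2$ for every family and every valid solver.

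We use the familiar method of hiding one good solution; see Svitkina and Fleischer [20]. Let $C_1,C_2$ be disjoint classes of $\nu$ elements each. A set has *type* $(a_1,a_2)$ if it contains $a_l$ elements of $C_l$ for $l=1,2$. Outside these classes, all sets under consideration agree.

**Lemma 3.** *Take three distinct types with entries in $[s,s']$, where $1\le s\le s'\le\nu$ are integers, and suppose that the second is a convex combination of the other two. Let $\mathcal F_0$ consist of all sets of the first and third types, and let $H$ be a uniformly random set of the second type. For a suitable solver for $\mathcal F_0\cup\{H\}$, an algorithm making at most $J$ calls outputs $H$ with probability at most $(J+1)\rho$, where*

$$\rho=2^{s'+1}(s'/\nu)^s.$$

*Proof.* Fix a cost vector and sort each class by cost. In $C_l$, let $\sigma_l$ be the sum of the first $s$ costs and $\theta_l$ the cost in position $s'$. Ignoring the common elements, the cheapest set of a type with entries in $[s,s']$ costs at most

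$$\ell(a_1,a_2)=\sum_{l=1}^2\big(\sigma_l+(a_l-s)\theta_l\big).$$

Suppose that $H$ contains at most $s$ of the first $s'$ elements of each class. Then its cost is at least $\ell$ of its type. Since $\ell$ is affine, some member of $\mathcal F_0$ is no more expensive than $H$. By a union bound, the supposition fails with probability at most $2\binom{s'}s(s'/\nu)^s\le\rho$.

Let the solver answer as a fixed solver for $\mathcal F_0$ unless $H$ is strictly cheaper. Fix the algorithm's random choices and consider its first $J$ calls on $\mathcal F_0$. With probability at least $1-J\rho$, adding $H$ changes none of the answers. The output following these answers does not depend on $H$, and equals $H$ with probability at most $(s'/\nu)^s\le\rho$. □

**Theorem 3.** *For all sufficiently small $\varepsilon>0$ and all $n\ge\varepsilon^{-4}$, a black-box $(1+\varepsilon)$-approximation algorithm for (3.1) needs $n^{\Omega(1/\varepsilon^2)}$ calls in the worst case. This holds for some $k=\Theta(1/\varepsilon^2)$, with $\mathcal I=\mathcal N$ and marginals supported on at most two points.*

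*Proof.* Put $j=\lfloor(300\varepsilon)^{-2}\rfloor$, $k=18j$ and $\nu=\lfloor n/2\rfloor$. Let $\gamma$ be a rational number within $1/j^2$ of $1/(8\sqrt{\pi j})$. Elements of $C_1$ have cost $1$. Elements of $C_2$ have cost $0$ or $1+\gamma$, each with probability $1/2$.

Use the types $(k-r,2r)$ for $r=j,4j,9j$. For a set of such a type, the number $X$ of positive costs from $C_2$ is binomial with parameters $2r$ and $1/2$, and $X\le k$. Its $k$-sum is $k-[r-X]^++\gamma X$. By Stirling's formula, its value is

$$k-\frac r2\binom{2r}r4^{-r}+\gamma r=k+\frac{\sqrt j}{2\sqrt\pi}\Big(\frac r{4j}-\sqrt{\frac rj}\Big)+O(1).$$

The bracket equals $-3/4$, $-1$ and $-3/4$ for the three types. For large $j$, the second type thus has value below $k$, and is better than the others by more than $\sqrt j/15>\varepsilon k$. The algorithm must therefore output $H$.

Apply Lemma 3 with $s=2j$ and $s'=18j$. Since $\nu\ge n/3$ and $\sqrt n\ge90000j$,

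$$\rho=2\,(9216j/\nu)^{2j}\le2n^{-j}.$$

Hence $J\ge n^j/4-1$. □

In this range of $n$, Theorems 1 and 3 determine the worst-case number of calls as $n^{\Theta(1/\varepsilon^2)}$. We end by showing that Theorem 1 does not extend to two sets of independent costs.

**Theorem 4.** *Suppose that two disjoint blocks are given, each consisting of mutually independent costs, and that nothing else is known about dependence. There is a constant $\varepsilon_0>0$ such that a black-box $(1+\varepsilon_0)$-approximation algorithm needs $2^{\Omega(n)}$ calls, even for $k=2$ and given two-point marginals.*

*Proof.* Let $j$ be large and $\nu=64j$. The first block is $C_1$, with Bernoulli costs of mean $1/(100j)$. The second block consists of ten Bernoulli costs of mean $1/2$ that belong to every solution. Elements of $C_2$ lie in neither block and cost $\gamma j$ with probability $1/j^2$ and zero otherwise, for a constant $\gamma>0$ chosen below. Use the types $(rj,(6-r)j)$ for $r=2,3,4$.

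First ignore $C_2$, and let $X_1,X_2$ be the numbers of unit costs that a solution has in the two blocks. Then

$$\min(2,X_1+X_2)=\mathbb 1\{X_1\ge1\text{ or }X_2\ge2\}+\mathbb 1\{X_1\ge2\text{ or }X_2\ge1\}.$$

Coupling $X_1$ and $X_2$ in opposite order attains the union bound, truncated at one, for both events at once. We have

$$\Pr(X_1\ge1)\ge1-e^{-0.02}>\Pr(X_2\le1),\qquad\Pr(X_1\ge2)\le0.0008<\Pr(X_2=0).$$

The worst-case value is therefore $2-2^{-10}+\Pr(X_1\ge2)$.

The selected elements of $C_2$ add at most their total mean $\gamma(6-r)$. They add at least this amount minus $8/j$ when their positive values are mutually exclusive and independent of the blocks. With $f(\mu)=1-e^{-\mu}(1+\mu)$, the value of type $r$ is thus

$$2-2^{-10}+f(r/100)+\gamma(6-r)+o(1)\qquad(j\to\infty).$$

The function $f$ is increasing and strictly convex on $[0,1]$. Choose a rational $\gamma$ sufficiently close to $(f(0.04)-f(0.02))/2$. Then the type $r=3$ is better than both others by a constant factor, so the algorithm must output $H$. Lemma 3 with $s=2j$ and $s'=4j$ gives $\rho=2^{1-4j}$, while $n=128j+10$. Other values of $n$ follow by adding unused elements. □

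## 5 Conclusions

The reduction of distributionally robust $k$-sum optimization to minimum sum optimization extends, up to a factor $1+\varepsilon$, to efficiently computable marginal sets together with an arbitrary set of independent costs. The exponent $\Theta(1/\varepsilon^2)$ is optimal for black-box algorithms in the worst case over $k$, and a second independent block rules out a black-box approximation scheme. Exact solution is already NP-hard with variance information or with a single uniform marginal. It remains open to determine the best exponent for each fixed $k$, and to decide whether a similar reduction exists when the costs are only pairwise independent.
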